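# Learning the Dynamics of Random Dot Product Graphs from Fewer Edges than Nodes: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal network can be read as the trace of a hidden dynamical system: nodes move in a latent space, and pairs connect with probability proportional to the dot product of their positions. The usual route to the equations of motion passes through the node trajectories, and therefore needs many edges per node. We show that the equations can be learned when almost every node has no edge at all. The $n$ initial positions are independent with unknown law, a fixed time window is observed through a growing number of snapshots, and the dimension $d\ge2$ and the sparsity factor are known.

First, let the nodes independently follow an unknown analytic vector field towards a known number of stable equilibria. For generic such systems, the field can be consistently estimated, up to one global orthogonal map, if and only if the expected total number of edges is of larger order than $\sqrt n$. This requires no parametric form and no anchor nodes, but we obtain no rate.

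Second, let the nodes interact through a mean field, with a horizontal velocity field that is polynomial of degree at most $k$ in the position. Under two rank conditions, an explicit estimator based on tree counts converges, with a rate, once the number of edges is of larger order than $n^{1-1/(4k)}$. For $k\ge2$ this exponent is optimal over the class, already in dimension six.

## 1. Introduction

Records of who interacts with whom, and when, are often very sparse. One may still hope to learn the mechanism behind such a record, because the whole population shares it. Dalla Riva (2026) gave this hope a precise form for Random Dot Product Graphs (RDPGs): latent positions solve a differential equation, and the equation is to be inferred from graph snapshots.

That paper describes the obstructions, among them *gauge freedom*: each snapshot fixes the positions only up to its own orthogonal transformation. It identifies trajectory recovery as the bottleneck and gives a method for networks with known stationary anchor nodes. It leaves open both the general constructive problem and the sparse regime.

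We ask: **how many edges does it take to learn the differential equation?** Let $N$ be the order of the expected number of edges, summed over all snapshots. When $N=o(n)$, all but a vanishing fraction of the nodes never appear in an edge, so their trajectories are out of reach. We find two thresholds inside this regime.

1. **Autonomous analytic dynamics** (Theorem 1). Let $\dot x_i=f(x_i)$, with $f$ analytic and the population attracted to a known number of stable equilibria. For generic $f$ and generic initial law, consistent estimation of $f$ is possible exactly when $N/\sqrt n\to\infty$. This is the scale at which some nodes begin to appear in two edges.

2. **Interacting polynomial dynamics** (Theorem 3). For horizontal mean-field velocity fields of degree at most $k$ that satisfy two rank conditions, $N/n^{1-1/(4k)}\to\infty$ suffices. For $k\ge2$ and $d=6$ the exponent cannot be lowered. The polynomial and Laplacian families of Dalla Riva (2026) are horizontal, with $k=1$ and $k=2$.

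The first result rests on an identifiability theorem (Theorem 2): the time-stamped frequencies of edges and of two-edge paths, or *wedges*, determine a generic system's vector field. These frequencies give only the first two moments of one scalar process, the expected degree. Moreover, the expected degree is an unknown and time-varying function of the state. We show that the decay modes of this process are nevertheless rigid enough to reveal the dot products between the Taylor coefficients of the maps that linearize the flow. Factoring this single Gram matrix fixes the gauge at all times at once.

Existing guarantees for latent trajectories need at least order $n$ edges. This applies to spectral embedding (Athreya et al., 2018), and to the Euclidean mirror built on it (Athreya et al., 2024). The continuous-time theory of Modell et al. (2023) assumes order $\log^3n$ events per node in each time bin. Lei, Zhang and Zhu (2023) locate the threshold for recovery and detection in a multilayer block model at $N\asymp n$. Their model has constant expected degrees, which our assumptions exclude. Methods for learning interaction laws (Lu et al., 2019; Della Maestra and Hoffmann, 2022) observe the particles themselves.

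Closer to Theorem 2, Zeng et al. (2016) recover the initial law of a *known linear* system from its full output distributions. Botvinick-Greenhouse, Martin and Yang (2024) identify a system up to conjugacy from an invariant measure in delay coordinates.

Several of our tools are borrowed. The trees in Section 6 are time-stamped versions of the "wheels" in the method of moments of Bickel, Chen and Levina (2011). Collision thresholds at $\sqrt n$, and moment-matching lower bounds of the form $n^{1-1/q}$, are familiar from distribution testing (Paninski, 2008; Raskhodnikova et al., 2009).

**Paper outline.** Section 2 introduces the model and tree counts. Section 3 states the $\sqrt n$ threshold, Section 4 proves identifiability, and Section 5 gives the estimator and the lower bound. Section 6 treats interacting dynamics, and Section 7 discusses what remains open. Appendix A contains deferred proofs.

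**Notation.** $\mathbb B$ is the closed unit ball of $\mathbb R^d$, and $B_+^d$ is its non-negative orthant. The dot product is extended *bilinearly* to $\mathbb C^d$. Multi-indices are ordered coordinatewise, and $e_j$ is the $j$th unit vector. Constants may depend on the system, but not on $n$, $T$ or $\rho$.

**Standing assumptions.**

- **(S1)** The dimension $d\ge2$ is fixed and known.
- **(S2)** Initial positions are independent, with a common unknown law $\mu$.
- **(S3)** The sparsity factor $\rho=\rho_n\le1/2$ is known. The number of snapshots $T=T_n$ tends to infinity, at any speed.

| Result | Content | Scope |
|---|---|---|
| Theorem 1 | Threshold $\sqrt n$ | Generic analytic systems with stable equilibria |
| Theorem 2 | Edges and wedges determine $f$ | Generic system against any admissible one |
| Proposition 1 | Almost every system is generic | Initial laws with a density |
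| Theorem 3 | Threshold $n^{1-1/(4k)}$ | Conditions (B1)–(B3); lower bound for $d=6$, $k\ge2$ |
| Proposition 2 | Laplacian dynamics satisfy (B1)–(B3) | Generic initial law, initial time interval |

## 2. Sparse Random Dot Product Graphs

### 2.1 Latent paths and snapshots

Node $i$ has a path $x_i:[0,1]\to\mathbb B$, and simultaneous positions have non-negative dot products. Given the paths, we observe independent variables

$$A^{(\ell)}_{ij}\sim\mathrm{Bernoulli}\big(\rho\,x_i(t_\ell)\cdot x_j(t_\ell)\big),\qquad i<j,\quad t_\ell=\ell/T,\quad 1\le\ell\le T,$$

with $A^{(\ell)}_{ji}=A^{(\ell)}_{ij}$. A node pair together with a snapshot index is a *slot*. Put

$$N=n^2\rho T,\qquad \Delta=N/n.$$

These are the orders of the expected total number of edges and of the expected total degree.

### 2.2 Time-stamped tree counts

Suppose that the paths are independent copies of a process $x(\cdot)$. A tree $F$ with $q$ edges has *density*

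$$K_F(s_1,\dots,s_q)=\mathbb E\prod_{e=uv\in F}x_u(s_e)\cdot x_v(s_e).$$

It is unchanged by any gauge transformation $x(t)\mapsto Q(t)x(t)$. Write $m(t)=\mathbb Ex(t)$, and let $h_t=m(t)\cdot x(t)$ be the normalized expected degree. The edge and the wedge have densities

$$K_1(t)=\mathbb Eh_t=|m(t)|^2,\qquad K_2(s,t)=\mathbb E[h_sh_t].$$

At a grid point $\mathbf t=(t_{\ell_1},\dots,t_{\ell_q})$, define

$$\hat K_F(\mathbf t)=\frac1{\rho^q\,n(n-1)\cdots(n-q)}\sum_{\iota}\prod_{e=uv\in F}A^{(\ell_e)}_{\iota(u)\iota(v)},$$

where $\iota$ ranges over injections of the vertices of $F$ into the nodes.

**Lemma 1 (Tree counts).** Let $\varepsilon_q=n^{-1/2}+(n\Delta^q)^{-1/2}$. For deterministic weights with $|w|\le1$,

$$\mathbb E\Big|T^{-q}\sum_{\mathbf t}w(\mathbf t)\big(\hat K_F-K_F\big)(\mathbf t)\Big|\le C_q\varepsilon_q.$$

*Proof.* Given the paths, the mean of the weighted count is a bounded U-statistic. It is unbiased and has variance $O(1/n)$.

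Two summands are conditionally independent unless they share $j\ge1$ slots. Shared slots form a forest, so they involve at least $j+1$ nodes. There are $O(n^{2q+1-j}T^{2q-j})$ such pairs of summands, each with product mean at most $\rho^{2q-j}$. After normalization they contribute $O(1/(n\Delta^j))$ to the conditional variance. For $1\le j\le q$, this is $O(\varepsilon_q^2)$. ∎

## 3. Autonomous dynamics: the square-root threshold

### 3.1 Admissible systems

Fix a known integer $r\ge1$. A *system* $(f,\mu)$ consists of a real-analytic vector field on a neighbourhood of $\mathbb B$ and a compactly supported initial law. Nodes follow $\dot x_i=f(x_i)$.

**Definition 1 (Admissible system).** A system is *admissible* if the following hold.

- **(A1)** Every forward orbit from the support of $\mu$ converges to one of $r$ distinct equilibria $p_1,\dots,p_r$, and $p_a$ attracts mass $\pi_a>0$. The closure of the union of these orbits lies in the open unit ball, and any two of its points have positive dot product.
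- **(A2)** The eigenvalues of each $Df(p_a)$ are distinct and have negative real parts. None is a sum of two or more of them, with repetitions allowed.
- **(A3)** The vector $\bar m=\sum_a\pi_ap_a$ has nonzero dot product with every eigenvector of every $Df(p_a)$.

The equilibria can be thought of as the centres of emerging communities. The nodes need not be near them during the observation window.

List all the eigenvalues as $\lambda=(\lambda_1,\dots,\lambda_{rd})$. The $d$ indices that belong to $p_a$ form *block* $a$. Let $\mathcal A_a$ be the set of nonzero multi-indices supported in this block, and let $\mathcal A=\bigcup_a\mathcal A_a$. Normalize the eigenvectors $\psi_{e_j}$ by $\bar m\cdot\psi_{e_j}=1$.

Under (A2), Poincaré's linearization theorem (Arnold, 1988, Chapter 5) gives a unique convergent power series with these linear coefficients such that

$$\Psi_a(u)=p_a+\sum_{\alpha\in\mathcal A_a}\psi_\alpha u^\alpha,\qquad f(\Psi_a(u))=D\Psi_a(u)\Lambda_au. \tag{1}$$

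Here $\Lambda_a$ is the diagonal matrix of the eigenvalues in block $a$.

For a node attracted to $p_a$, the vector $e^{-t\Lambda_a}\Psi_a^{-1}(x(t))$ is constant for large $t$. This is the usual extension of linearizing coordinates to a basin (Lan and Mezić, 2013). Padding it with zeros in the other blocks gives a bounded random vector $z\in\mathbb C^{rd}$. Conjugate eigenvalues have conjugate eigenvectors and conjugate coordinates.

Let $p$ be the node's random limit. For all large $t$, with absolute and uniform convergence,

$$x(t)=p+\sum_{\alpha\in\mathcal A}\psi_\alpha z^\alpha e^{t\lambda\cdot\alpha}. \tag{2}$$

We write $M_\alpha=\mathbb Ez^\alpha$.

### 3.2 Generic systems

**Definition 2 (Generic system).** An admissible system is *generic* if the following hold.

- **(G1)** The numbers $\lambda_1,\dots,\lambda_{rd}$ are linearly independent over $\mathbb Q$.
- **(G2)** We have $\bar m\cdot\psi_\alpha\ne0$ for all $\alpha\in\mathcal A$, and $\psi_\alpha\cdot\psi_\beta\ne0$ whenever $\alpha,\beta\in\mathcal A$ belong to different blocks.
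- **(G3)** The moments $(M_\alpha)_{\alpha\in\mathcal A}$ are algebraically independent over $\mathbb Q$.

These conditions hold with probability one after an arbitrarily small random perturbation, in the following sense. Let $(f_0,\mu_0)$ satisfy (A1), with linearly stable equilibria, and let $\mu_0$ have a density. Enumerate as $\varphi_1,\varphi_2,\dots$ the functions

$$\mathbf 1_{\text{basin }a}(x)\,\big(x^\beta-\mathbb E_{\mu_0}[x^\beta\mid\text{basin }a]\big).$$

Put $\mu_\theta=(1+\sum_l\theta_l\varphi_l)\mu_0$. Here the $\theta_l$ are independent and uniform on $[-c2^{-l},c2^{-l}]$, for any $0<c\le1/4$.

**Proposition 1 (Almost every system is generic).** Let $k\ge3r-1$. For Lebesgue-almost every sufficiently small polynomial field $g$ of degree at most $k$, the system $(f_0+g,\mu_\theta)$ is almost surely admissible and generic.

*Proof.* See Appendix A. ∎

### 3.3 Statement of the threshold

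A fixed orthogonal change of coordinates does not affect the data. We therefore use the loss

$$\operatorname{dist}(f,f')=\min_{Q\in O(d)}\ \sup_{x\in\mathbb B}|f'(Qx)-Qf(x)|.$$

**Theorem 1 (Square-root threshold).**

(a) If $N/\sqrt n\to\infty$, there is an estimator $\hat f$ such that $\operatorname{dist}(\hat f,f)\to0$ in probability under every generic system. It uses only edge and wedge counts.

(b) For every generic system $(f,\mu)$ there is another generic system $(f',\mu')$, with $\operatorname{dist}(f,f')>0$, that has the following property. If $N/\sqrt n\not\to\infty$, no estimator is consistent under both.

The main step is deterministic.

**Theorem 2 (Edges and wedges determine the vector field).** Let $(f,\mu)$ be generic and let $(f',\mu')$ be admissible, with the same $d$ and $r$. If their densities $K_1$ and $K_2$ agree on $[0,1]$ and $[0,1]^2$, then $\operatorname{dist}(f,f')=0$.

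## 4. Identifiability from wedges

This section proves Theorem 2. Primes refer to the second system. We first record a consequence of (G3).

**Lemma 2 (One coordinate tests all polynomials).** Let $j$ belong to block $a$, and let $P$ be a polynomial in the variables of that block. If $\mathbb E[P(z)z_j^k]=0$ for all $k\ge1$, then $P=0$.

*Proof.* Take $D>\deg P$. Form the square matrix $(M_{\alpha+lDe_j})$, whose rows are indexed by the multi-indices $\alpha$ of the block with $0\le|\alpha|<D$, and whose columns are indexed by $l=1,2,\dots$. Its entries are distinct moments, so it is invertible by (G3). The coefficient vector of $P$ annihilates it. ∎

### 4.1 Matching the decay modes

Taking the dot product of (2) with its mean gives

$$h_t=\sum_{\gamma\in\mathbb N^{rd}}H_\gamma e^{t\lambda\cdot\gamma}.$$

Here $H_0=\bar m\cdot p$. For $\gamma\in\mathcal A$,

$$H_\gamma=P_\gamma(z)+M_\gamma\,p\cdot\psi_\gamma,\qquad
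P_\gamma(z)=(\bar m\cdot\psi_\gamma)z^\gamma+\sum_{0<\alpha<\gamma}(\psi_\alpha\cdot\psi_{\gamma-\alpha})M_{\gamma-\alpha}z^\alpha. \tag{3}$$

For $\alpha,\beta\in\mathcal A$ in different blocks,

$$H_{\alpha+\beta}=(\psi_\alpha\cdot\psi_\beta)(M_\beta z^\alpha+M_\alpha z^\beta). \tag{4}$$

All other coefficients vanish. In particular, $H_{e_j}=z_j+M_{e_j}\,p\cdot\psi_{e_j}$ has mean $2M_{e_j}$.

**Lemma 3 (Mode matching).** After reindexing, $\lambda'=\lambda$, and

$$\mathbb EH_\gamma=\mathbb EH'_\gamma,\qquad \mathbb E[H_\gamma H_\delta]=\mathbb E[H'_\gamma H'_\delta]\qquad\text{for all }\gamma,\delta. \tag{5}$$

*Proof.* The flows are jointly analytic in time and position, and the supports are compact. Hence $K_1$ and $K_2$ are analytic, and the equalities between the densities extend to all non-negative times.

Only finitely many exponents have real part above any given level. An absolutely convergent exponential series of this kind has unique coefficients, once equal exponents are grouped. Indeed, if it vanished for large $t$, its nonzero terms of largest real part would give a nonzero trigonometric polynomial tending to zero.

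Put $G_\omega=\sum_{\lambda\cdot\gamma=\omega}H_\gamma$. Applying uniqueness in each time variable shows that $\mathbb EG_\omega$ and $\mathbb E[G_\omega G_{\tilde\omega}]$ agree between the two systems. Since $h_t$ is real, $G_{\bar\omega}=\overline{G_\omega}$. The set $\mathcal E=\{\omega:\mathbb E|G_\omega|^2>0\}$ is therefore common to both.

By (G1) and (G3), every $\lambda_j$ lies in $\mathcal E$. So $\mathcal E$ spans a $\mathbb Q$-space of dimension $rd$, and the $\lambda'_j$ are linearly independent as well. No $z'_j$ vanishes almost surely, since otherwise $\mathcal E$ would lie in the span of the other $rd-1$ eigenvalues.

If $H'_{e_j}$ vanished, taking its mean would give $M'_{e_j}=0$, and then $z'_j=0$. Thus every $\lambda'_j$ also lies in $\mathcal E$. It follows that $\lambda$ and $\lambda'$ freely generate the same additive semigroup. Both lists consist of its indecomposable elements, so they agree up to order. The identities for $G_\omega$ now read as (5). ∎

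Conjugation permutes the indices in the same way in both systems. So (5) also equates the Hermitian Gram matrices, and the families $(H_\gamma)$ and $(H'_\gamma)$ satisfy the same linear relations.

### 4.2 One equilibrium

Let $r=1$. On $\mathbb C[z]$, define

$$L(P)=\mathbb EP(z),\qquad V_\gamma=\operatorname{span}\{z^\alpha:\alpha\le\gamma\},\qquad y_j=z_j-M_{e_j}.$$

The bilinear form $L(P\tilde P)$ is nondegenerate by Lemma 2. Call a linear operator $\mathsf S$ *symmetric* if $L((\mathsf SP)\tilde P)=L(P\,\mathsf S\tilde P)$.

The wedge density supplies this bilinear form together with the subspaces $V_\gamma$. The next lemma shows that these nearly determine multiplication by $z_j$.

**Lemma 4 (Rigidity of multiplication).** If $\mathsf S$ is symmetric and $\mathsf SV_\gamma\subset V_{\gamma+e_j}$ for all $\gamma$, then $\mathsf S=cy_j+c'+\mathsf B$, where

$$\mathsf BP=\sigma L(P)+\tau\big(L(y_jP)+y_jL(P)\big)+\upsilon\,y_jL(y_jP) \tag{6}$$

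and $c,c',\sigma,\tau,\upsilon$ are scalars.

*Proof.* Let $\mathbb K$ be the field generated over $\mathbb Q$ by the moments of $z_j$. Their Hankel determinants are nonzero by (G3). So there are monic orthogonal polynomials $\Phi_k\in\mathbb K[z_j]$, with $L(\Phi_k^2)\ne0$ and

$$z_j\Phi_k=\Phi_{k+1}+b_k\Phi_k+a_k\Phi_{k-1}.$$

Symmetry and the degree condition imply that $\mathsf S\Phi_k\in\operatorname{span}(\Phi_{k-1},\Phi_k,\Phi_{k+1})$.

Fix $i\ne j$. Put $g(P)=(L(Pz_i^l))_{l=1}^4$ and $g_k=g(\Phi_k)\in\mathbb C^4$. The entries of the $g_k$ arise from the moments $M_{ke_j+le_i}$ by a unitriangular substitution over $\mathbb K$. They are therefore algebraically independent over $\mathbb K$. In particular, any three consecutive $g_k$ are linearly independent.

The polynomial $\mathsf Sz_i^l$ is a combination of $z_i^{l'}$ and $z_jz_i^{l'}$ with $0\le l'\le l$. The terms with $l'=0$ are orthogonal to $\Phi_k$ for $k\ge2$. By symmetry, there are $4\times4$ matrices $R_1,R_0$, independent of $k$, such that

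$$g(\mathsf S\Phi_k)=R_1g(z_j\Phi_k)+R_0g_k\qquad(k\ge2). \tag{7}$$

The left side lies in the span of $g_{k-1},g_k,g_{k+1}$. Hence

$$\det\big[g_{k-1},\ g_k,\ g_{k+1},\ R_1(g_{k+1}+b_kg_k+a_kg_{k-1})+R_0g_k\big]=0. \tag{8}$$

These are linear equations in $(R_1,R_0)\in\mathbb C^{32}$. Pairs of scalar matrices solve them, and we claim that nothing else does.

Suppose first that a pair solves one equation (8) for *all* values of the three vectors. The part quadratic in $g_{k+1}$ is $\det[g_{k-1},g_k,g_{k+1},R_1g_{k+1}]$. Its vanishing makes every nonzero vector an eigenvector of $R_1$, so $R_1$ is scalar. The same argument then applies to $R_0$.

We can therefore assign values successively to the thirty disjoint triples with $k=3,6,\dots,90$, so that each equation lowers the dimension of the solution space by one. Some $30\times30$ minor of this linear system is thus a nonzero polynomial over $\mathbb K$ in the entries of the $g_k$. By algebraic independence, it is nonzero at the actual values. This proves the claim.

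Now (7), together with the independence of $g_{k-1},g_k,g_{k+1}$, gives $\mathsf S\Phi_k=(cy_j+c')\Phi_k$ for all $k\ge2$. The symmetric operator $\mathsf B=\mathsf S-cy_j-c'$ kills these $\Phi_k$, so every $\mathsf BP$ is orthogonal to them. Subtract from $\mathsf BP$ its projection onto $\operatorname{span}(\Phi_0,\Phi_1)$. The remainder is zero by Lemma 2.

Thus $\mathsf B$ has range in the span of $\Phi_0=1$ and $\Phi_1=y_j$. A symmetric operator with this range has the form (6). ∎

*Proof of Theorem 2 for $r=1$.* Here $p=\bar m$ is deterministic. By (3) and (G2), the polynomials $H_\alpha$ with $\alpha\le\gamma$ form a basis of $V_\gamma$. Define a linear map $U$ on $\mathbb C[z]$ by $UH_\gamma=H'_\gamma$. By (5),

$$L'(UP\cdot U\tilde P)=L(P\tilde P).$$

Nondegeneracy makes $U$ injective. Since $UV_\gamma\subset V_\gamma$, it is bijective on each $V_\gamma$. The means in (5) give $H'_0=H_0$ and $M'_{e_j}=M_{e_j}$. Hence $U1=1$ and $Uz_j=z_j$.

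The operators $\mathsf S_j=U^{-1}z_jU$ commute, satisfy the hypotheses of Lemma 4, and have $\mathsf S_j1=z_j$. For every scalar $c'$, the operator $\mathsf S_j-c'$ is injective and so has infinite rank. The coefficient $c$ in Lemma 4 is therefore nonzero. We can write

$$\mathsf S_j=c_j\mathsf C_j+c'_j,\qquad \mathsf C_j=y_j+\mathsf B_j,$$

where $\mathsf B_j$ has the form (6) with parameters $\sigma_j,\tau_j,\upsilon_j$.

For $i\ne j$, we evaluate $[\mathsf C_i,\mathsf C_j]=0$ on three polynomials. Nondegeneracy lets us prescribe the four values $\big(L(P),L(y_iP),L(y_jP),L(y_iy_jP)\big)$ freely.

1. The values $(0,0,0,1)$ give $\tau_i+\upsilon_iy_i=\tau_j+\upsilon_jy_j$. So all $\upsilon_j$ vanish, and all $\tau_j$ have a common value $\tau$.
2. We have $\mathsf C_j1=(1+\tau)y_j+\sigma_j$, so $\mathsf S_j1=z_j$ forces $c_j(1+\tau)=1$. Taking $P=1$ gives $(1+\tau)(\sigma_jy_i-\sigma_iy_j)=0$. So all $\sigma_j$ vanish, and $c'_j=M_{e_j}$.
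3. The values $(0,0,1,0)$ give $\tau(2+\tau)y_i=0$.

Suppose that $\tau=-2$, and let $v=L(y_j^2)$, which is nonzero by (G3). Then $c_j=-1$ and $U^{-1}y_j^2=\mathsf C_j^21=2v-y_j^2$. Equivalently, $Uy_j^2=2v-y_j^2$. The polynomial

$$W=z_j^2+M_{2e_j}=y_j^2+v+2M_{e_j}z_j$$

therefore satisfies $UW=-W+4M_{e_j}z_j+4v$.

We also have $M'_{2e_j}=L'((Uz_j)^2)=M_{2e_j}$. By (3), both $H_{2e_j}$ and $UH_{2e_j}=H'_{2e_j}$ lie in $\operatorname{span}(W,z_j)$. The coefficient of $W$ in $H_{2e_j}$ is nonzero by (G2). This puts the nonzero constant $4v$ in $\operatorname{span}(W,z_j)$, a contradiction.

Thus $\tau=0$ and $\mathsf S_j=z_j$. Then $U^{-1}z^\alpha=\mathsf S^\alpha1=z^\alpha$, so $U$ is the identity. It follows that $L'=L$ and $H'_\gamma=H_\gamma$ as polynomials. Put $\psi_0=p$. Comparing coefficients in (3) gives

$$\psi'_\alpha\cdot\psi'_\beta=\psi_\alpha\cdot\psi_\beta\qquad\text{for all }\alpha,\beta. \tag{9}$$

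Define $Q$ on the eigenbasis by $Q\psi_{e_j}=\psi'_{e_j}$. It preserves the dot product and commutes with conjugation, so $Q\in O(d)$. By (9), $\psi'_\alpha=Q\psi_\alpha$ for every $\alpha$. Hence $\Psi'_1=Q\Psi_1$, and (1) gives $f'(Qx)=Qf(x)$ near $p$. Analyticity extends this identity to $\mathbb B$. ∎

### 4.3 Several equilibria

With two or more communities, the cross terms (4) isolate individual monomials.

*Proof of Theorem 2 for $r\ge2$.*

**The blocks agree.** Let $i\ne j$ lie in one block of the first system. By (3), (G2) and Lemma 2, the nine variables $H_{ke_i+le_j}$ with $1\le k,l\le3$ are linearly independent. If $i$ and $j$ lay in different blocks of the second system, (4) would place their nine counterparts in a space of dimension at most six. So $i$ and $j$ share a block there too. All blocks have size $d$, so the partitions coincide.

**The moments agree.** For $\alpha,\beta$ in different blocks,

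$$\mathbb EH_{\alpha+\beta}=2(\psi_\alpha\cdot\psi_\beta)M_\alpha M_\beta\ne0. \tag{10}$$

By (5), all $M'_\alpha$ are nonzero. Put $Z_\alpha=z^\alpha/M_\alpha$. In each system, $Z_\alpha+Z_\beta=2H_{\alpha+\beta}/\mathbb EH_{\alpha+\beta}$.

Within a block, put $R(\alpha,\tilde\alpha)=M_{\alpha+\tilde\alpha}/(M_\alpha M_{\tilde\alpha})$. Variables from different blocks have product zero, so

$$\mathbb E[(Z_\alpha+Z_\beta)(Z_{\tilde\alpha}+Z_{\tilde\beta})]=R(\alpha,\tilde\alpha)+R(\beta,\tilde\beta).$$

The left side agrees between the systems. Therefore $R'-R$ is a constant $\kappa$ on any given block.

Write $R_{kl}=R(ke_j,le_j)$ for an index $j$ in that block. Both $R$ and $R'$ satisfy the identity $R_{11}R_{22}=R_{12}R_{13}$. Subtracting the two identities gives

$$\kappa\,(R_{11}+R_{22}-R_{12}-R_{13})=0.$$

The bracket is nonzero by (G3), so $R'=R$. Thus $M'_\alpha/M_\alpha$ is multiplicative in $\alpha$ within each block.

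Rescale $z'_j$ by $M_{e_j}/M'_{e_j}$, and rescale the $\psi'_\alpha$ inversely. This respects conjugation, preserves (1)–(4), and leaves the random variables $H'_\gamma$ unchanged. We may therefore assume that $M'=M$.

**The Taylor coefficients agree.** Put $\chi_\gamma=M_\gamma\psi_\gamma$. For $\gamma,\alpha\in\mathcal A_a$ and $\beta\in\mathcal A_b$ with $b\ne a$,

$$\mathbb E[H_\gamma(Z_\alpha+Z_\beta)]=\mathbb E\big[\big(P_\gamma(z)+(p_a+p_b)\cdot\chi_\gamma\big)Z_\alpha\big].$$

Subtract the same identity for the second system, using $M'=M$, and apply Lemma 2. Since $P_\gamma$ and $P'_\gamma$ have no constant term, we get $P'_\gamma=P_\gamma$.

Together with (10), this gives (9) for all $\alpha,\beta\in\mathcal A$. As before, a single $Q\in O(d)$ maps every $\psi_\alpha$ to $\psi'_\alpha$. Rotate the second system so that $\psi'=\psi$.

**The equilibria agree.** The vectors $\chi_{e_l}$ of block $a$ form a basis of $\mathbb C^d$. So there are $i,j$ in the block, possibly equal, with $\chi_{e_i}\cdot\chi_{e_j}\ne0$. Write $\chi_{e_i+e_j}=\sum_lc_l\chi_{e_l}$, and set

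$$H_*=H_{e_i+e_j}-\sum_lc_lH_{e_l}.$$

The terms involving $p$ cancel, so $H_*=P_*(z)$, with the same polynomial $P_*$ in both systems. By (3), $\mathbb EP_*$ equals $\chi_{e_i}\cdot\chi_{e_j}$ or twice this number, and so is nonzero. Finally,

$$\mathbb E[H_{e_l}H_*]=\mathbb E[P_{e_l}P_*]+(p_a\cdot\chi_{e_l})\,\mathbb EP_*.$$

By (5), $p'_a\cdot\chi_{e_l}=p_a\cdot\chi_{e_l}$ for every $l$ in the block. Hence $p'_a=p_a$ and $\Psi'_a=\Psi_a$. Equation (1) and analyticity give $f'=f$ on $\mathbb B$. ∎

## 5. The constructive problem and its limit

### 5.1 An estimator above the threshold

*Proof of Theorem 1(a).* Let $\Gamma(f,\mu)$ be the array of numbers

$$\int_0^1t^aK_1(t)\,dt,\qquad\int_0^1\!\!\int_0^1s^at^bK_2(s,t)\,ds\,dt\qquad(a,b\ge0).$$

Give such arrays the $\ell^1$ norm with weights $2^{-a}$ and $2^{-a-b}$. Define $\hat\Gamma$ by the corresponding grid averages of $\hat K_1$ and $\hat K_2$. The Riemann-sum errors are $O((1+a+b)/T)$, so Lemma 1 gives

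$$\mathbb E\|\hat\Gamma-\Gamma(f,\mu)\|\le C\eta,\qquad\eta=n^{-1/2}+\sqrt n/N+1/T\to0.$$

**The admissible systems form a countable union of compact sets.** Use uniform convergence on $\mathbb B$ for fields, and weak convergence for laws. Let $\mathcal F_l$ consist of the fields that extend holomorphically to the complex $1/l$-neighbourhood of $\mathbb B$ and are bounded there by $l$. By Montel's theorem, $\mathcal F_l$ is compact, and convergence within it implies convergence of derivatives.

Let $S$ be a finite union of closed rational balls, and let $\mathcal P(S)$ be the set of laws on $S$. Consider the pairs in $\mathcal F_l\times\mathcal P(S)$ that satisfy (A1)–(A3) with $S$ in place of the support. They form a relatively open set, for three reasons:

- Linearly stable equilibria persist, and orbits from compact subsets of their basins vary continuously, uniformly in $t\ge0$.
- The basins split $S$ into relatively open and closed pieces, so the masses $\pi_a$ vary continuously.
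- Locally, only finitely many of the relations excluded in (A2) are possible.

An open subset of a compact metric space is a countable union of compact sets. Every admissible system belongs to one of these countably many open sets. So the admissible systems are a union of compact sets $\mathcal C_1,\mathcal C_2,\dots$. By Grönwall's inequality, $\Gamma$ is continuous on each of them.

**The estimator.** Fix a dense sequence in each $\mathcal C_l$. Take the least $l$ whose sequence contains a system with $\|\Gamma-\hat\Gamma\|<\sqrt\eta$, and output the first such system. If there is none, output a fixed system.

Suppose that the true system lies in $\mathcal C_{l_0}$. With probability tending to one, the output lies in the compact set $\mathcal C_1\cup\dots\cup\mathcal C_{l_0}$, and its array is within $2\sqrt\eta$ of $\Gamma(f,\mu)$.

The array $\Gamma$ determines $K_1$ and $K_2$. By Theorem 2 and compactness, for each $\epsilon>0$ the systems in this set with $\operatorname{dist}(f,f')\ge\epsilon$ have arrays bounded away from $\Gamma(f,\mu)$. Consistency follows. ∎

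### 5.2 An obstruction at and below the threshold

**Lemma 5 (Isolated edges reveal only $K_1$).** Suppose that two admissible systems have the same $K_1$ and that $N=O(\sqrt n)$. Then, for large $n$, the total variation distance between their data laws is bounded away from one.

*Proof.* For a slot $\sigma$ at time $t$, let $q_\sigma$ be its conditional edge probability, and let $\bar q_\sigma=\rho K_1(t)$. Put $\Theta=\sum_\sigma\bar q_\sigma\le N/2$.

Let $G$ be a *matching*, that is, a set of slots in which no node occurs twice. Since $1-q\ge e^{-q-q^2}$ for $0\le q\le1/2$,

$$\mathbb P(\text{the edge set is }G)\ge e^{-\rho N}\,\mathbb E\Big[\prod_{\sigma\in G}q_\sigma\ \exp\Big(-\sum_{\text{all }\sigma}q_\sigma\Big)\Big].$$

By independence, $\mathbb E\prod_Gq_\sigma=\prod_G\bar q_\sigma$. Tilt the law of the paths by $\prod_Gq_\sigma/\bar q_\sigma$. Slots that avoid the nodes of $G$ keep their means, and the other slots contribute at most $2|G|\Delta$ to the sum. Jensen's inequality gives

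$$\mathbb P(\text{the edge set is }G)\ge e^{-\rho N-2|G|\Delta}\,\nu(G),\qquad\nu(G)=e^{-\Theta}\prod_{\sigma\in G}\bar q_\sigma.$$

This bound is the same for both systems.

The number $\nu(G)$ is the probability that a Poisson process on the slots, with intensities $\bar q_\sigma$, equals $G$. By Markov's inequality, this process has at most $N$ points with probability at least $1/2$. Given that it has $b\le N$ points, their node pairs are independent and uniform. They are disjoint with probability at least $(1-2b/n)^{2b}$.

The two data laws therefore share mass at least

$$\tfrac12(1-2N/n)^{2N}e^{-\rho N-2N^2/n}.$$

Since $\rho N\le N^2/n^2$, this is bounded away from zero when $N=O(\sqrt n)$. ∎

*Proof of Theorem 1(b).* We place a small fraction of the nodes at the equilibria and compensate with a dilation. For small rational $\epsilon>0$, let $D(x)=\bar m+(x-\bar m)/(1-\epsilon)$, and set

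$$f'(x)=\frac{f(D^{-1}x)}{1-\epsilon},\qquad\mu'=D_\#\Big((1-\epsilon)\mu+\epsilon\sum_a\pi_a\delta_{p_a}\Big).$$

The field $f'$ is analytic near $\mathbb B$, because $D^{-1}\mathbb B\subset\mathbb B$. The map $D$ carries orbits of $f$ to orbits of $f'$. For small $\epsilon$ the new system is admissible, with the same eigenvalues, eigenvectors and $\bar m$. Its mean is

$$m'(t)=D\big((1-\epsilon)m(t)+\epsilon\bar m\big)=m(t),$$

so $K'_1=K_1$.

Its linearizing maps are $\Psi'_a(u)=D\Psi_a((1-\epsilon)u)$, where $D$ is the dilation above. This gives

$$\psi'_\alpha=(1-\epsilon)^{|\alpha|-1}\psi_\alpha,\qquad M'_\alpha=(1-\epsilon)^{1-|\alpha|}M_\alpha.$$

Since $\epsilon$ is rational, the new system is generic.

The supremum over $\mathbb B$ of the Euclidean norm of the second derivative is invariant under orthogonal changes of coordinates. It is positive for $f$, because (G2) excludes affine fields. For $f'$ it is at most $1-\epsilon$ times as large. Hence $\operatorname{dist}(f,f')>0$.

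An estimator consistent under both systems would force their total variation distance to tend to one. This contradicts Lemma 5 along a subsequence with $N=O(\sqrt n)$. ∎

## 6. Interacting dynamics

### 6.1 Families and rank conditions

We now allow interaction and explicit time dependence, and we drop analyticity and equilibria. Let

$$\dot x_i=f\Big(t,\ x_i,\ \frac1n\sum_jc(x_j)\Big),$$

where $f$ and the vector-valued function $c$ are smooth, and $f$ is polynomial of degree at most $k\ge1$ in its second argument. The degree bound $k$ is known. The mean-field limit solves

$$\dot x=v(t,x),\qquad v(t,\cdot)=f\big(t,\cdot,\mathbb Ec(x(t))\big).$$

We assume that the finite systems and the limit stay in $\mathbb B$ on $[0,1]$, with non-negative dot products. The target is the velocity field $v$. Tree densities and $h_t$ refer to the limit process.

Fix known *probe times* $s_1,\dots,s_L\in[0,1]$, and let $V(t)$ be the $L\times d$ matrix with rows $\mathbb E[h_{s_a}x(t)]^\top$. We assume the following for all $t$ in a known interval $[0,t_*]\subset[0,1]$.

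- **(B1)** The matrix $\mathbb E[\dot x(t)x(t)^\top]$ is symmetric.
- **(B2)** The matrix $V(t)$ has rank $d$.
- **(B3)** No nonzero polynomial of degree at most $k$ vanishes almost surely at $x(t)$.

Condition (B1) is the population form of the horizontality condition of Dalla Riva (2026), and it fixes the gauge. Write $\Sigma=\mathbb E[xx^\top]$. In mean-field scaling, that paper's polynomial and Laplacian families are

$$\dot x=\sum_l\alpha_l\Sigma^lx\qquad\text{and}\qquad\dot x=\Sigma x-(m\cdot x)x.$$

Both satisfy (B1).

**Theorem 3 (Threshold for polynomial velocity fields).**

(a) Assume (B1)–(B3) and $N/n^{1-1/(4k)}\to\infty$. For every $\delta\in(0,1)$ there is an estimator $\hat v$, based on trees with at most $4k$ edges, such that

$$\min_{Q\in O(d)}\ \sup_{t\le t_*,\,x\in\mathbb B}|\hat v(t,Qx)-Qv(t,x)|=O_p(\eta^{1-\delta}),\qquad
\eta=\frac1{\sqrt n}+\Big(\frac{n^{1-1/(4k)}}N\Big)^{2k}+\frac1T.$$

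(b) Let $d=6$ and $k\ge2$. There are two systems that satisfy (B1)–(B3), with $t_*=1$ and any six distinct probe times, whose velocity fields are not related by any $Q\in O(6)$. If $N/n^{1-1/(4k)}\to0$, the total variation distance between their data laws tends to zero.

The systems in (b) are time-dependent and non-interacting. They show that the exponent is optimal for the class, although a particular family may be easier.

**Proposition 2 (Laplacian dynamics).** Let $\mu$ have a density on $B_+^d$, and suppose that its moments of order at most $d+1$ avoid a certain proper algebraic set. Then, for almost every choice of $d$ probe times, Laplacian dynamics satisfy (B1)–(B3) with $k=2$ and some $t_*>0$.

Theorem 3(b) and Proposition 2 are proved in Appendix A.

### 6.2 From tree counts to equations

The rows of $V(t)$ take the place of anchor nodes. They are population averages, so they can be used without locating any individual.

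*Proof of Theorem 3(a).*

**Reconstruction from exact densities.** The three-edge path with times $(s_a,t,s_b)$ has density $G_{ab}(t)$, where $G=VV^\top$. Put $y(t)=V(t)x(t)$. Consider the tree with $j$ legs of two edges each, in which leg $i$ has inner time $u_i$ and outer time $s_{a_i}$. Its density is

$$\mathbb E\prod_{i=1}^jy_{a_i}(u_i).$$

Trees with at most $4k$ edges therefore give $G$ and all joint moments of $y$ up to order $2k$.

Let $\Pi$ project onto the top $d$ eigenvectors of $G$, and let $G^{-1/2}$ be the inverse square root on that subspace. Choose an orthonormal basis $U(0)$ of the range of $\Pi(0)$, and solve $\dot U=[\dot\Pi,\Pi]U$. Then $U(t)$ is an orthonormal basis of the range of $\Pi(t)$ (Kato, 1950). Define

$$\tilde x=U^\top G^{-1/2}y=Sx,\qquad S=U^\top G^{-1/2}V.$$

The matrix $S(t)$ is orthogonal, because $SS^\top=U^\top\Pi U=I$. With $\Omega=\dot SS^\top$, the velocity field of $\tilde x$ is

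$$\tilde v(t,x)=Sv(t,S^\top x)+\Omega x.$$

This is again polynomial of degree at most $k$. Let $\mathbf b(x)$ be the vector of monomials of degree at most $k$. By (B3),

$$\tilde v(t,x)=\mathbb E[\dot{\tilde x}\,\mathbf b(\tilde x)^\top]\ \mathbb E[\mathbf b(\tilde x)\mathbf b(\tilde x)^\top]^{-1}\,\mathbf b(x). \tag{11}$$

The right side is determined by the tree densities and their first partial derivatives.

Put $\tilde\Sigma=\mathbb E[\tilde x\tilde x^\top]$, which is positive definite. By (B1),

$$\Omega\tilde\Sigma+\tilde\Sigma\Omega=\mathbb E[\dot{\tilde x}\tilde x^\top-\tilde x\dot{\tilde x}^\top]. \tag{12}$$

This is the Lyapunov equation for the connection form in Dalla Riva (2026), and it determines $\Omega$. The solution of $\dot R=\Omega R$ with $R(0)=I$ is $R(t)=S(t)S(0)^\top$. Consequently,

$$R^\top\big(\tilde v(t,Rx)-\Omega Rx\big)=S(0)\,v(t,S(0)^\top x). \tag{13}$$

This recovers $v$ up to a constant orthogonal map.

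**Stability.** Treat the densities and their first derivatives as separate bounded measurable inputs. By (B2), (B3) and compactness of $[0,t_*]$, every algebraic step above is Lipschitz near the true inputs. The two linear differential equations are stable by Grönwall's inequality. Any orthonormal basis for a perturbed $\Pi(0)$ is close to some orthonormal basis for the true one. A small uniform input error therefore produces an error of the same order in (13), for some choice of $S(0)$.

**Estimating the inputs.** Couple each node to the mean-field path $\bar x_i$ with the same initial position, as in Sznitman (1991). Grönwall's inequality gives

$$\max_i\sup_t|x_i(t)-\bar x_i(t)|\le C\int_0^1\Big|\frac1n\sum_jc(\bar x_j(t))-\mathbb Ec(x(t))\Big|\,dt.$$

The right side has mean $O(n^{-1/2})$. The conditional variance bound in Lemma 1 holds for arbitrary paths, so that lemma remains valid for the interacting system.

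Put $q=4k$, so that $\eta=\varepsilon_q+1/T$. Fix an integer $b\ge2$, and let $J=\lceil\eta^{-1/(b+2q)}\rceil$. Then $T/J\to\infty$. For each tree, divide its time domain into cubes of side $1/J$. On each cube, fit a polynomial of degree less than $b$ to $\hat K_F$ by least squares.

In rescaled coordinates, the fitted coefficients are weighted averages as in Lemma 1, with weights $O(J^q)$. There are at most $J^q$ cubes. The stochastic error of the fits and of their first derivatives is therefore uniformly $O_p(J^{2q+1}\eta)$. The densities are smooth, so Taylor's theorem bounds the bias by $O(J^{1-b})$.

The total error is $O_p(\eta^{(b-1)/(b+2q)})$. Choose $b$ large and insert these estimates into (11)–(13). ∎

## 7. Discussion and conclusion

Learning the law of a network and locating its nodes have different sample complexities. Locating the nodes needs at least order $n$ edges. For generic autonomous analytic systems with stable equilibria, the law can be learned as soon as the number of wedges diverges, and no earlier. Gauge freedom does not raise this threshold: tree counts are gauge-invariant, and the differential equation ties all times to one frame.

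The two theorems offer different guarantees. Theorem 1 is nonparametric, but it uses analytic continuation and an exhaustive search. We claim neither a rate nor computational efficiency for it. Theorem 3 gives an explicit estimator and a rate, at the cost of polynomial structure and more edges. It recovers the velocity field along the observed history, which need not determine how a different population would move.

Three questions remain open.

1. *Rates near the threshold.* How fast can a polynomial field be estimated from wedges when $\mu$ is unknown?
2. *Recurrent motion.* Limit cycles destroy the finite triangular form of (3). We do not know whether wedges still suffice.
3. *Nonparametric interaction.* It is open whether a generic analytic message-passing rule has threshold $\sqrt n$.

## Appendix A. Deferred proofs

### Proof of Proposition 1

Small perturbations of the field preserve (A1), linear stability, and the division of the support among the basins. The tilt $\mu_\theta$ preserves the support and the masses $\pi_a$.

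**The field.** Polynomials of degree $3r-1$ interpolate arbitrary second-order Taylor data at $r$ points. Hence the map $g\mapsto(p_a,Df(p_a))_a$, with $f=f_0+g$, is a submersion. Each fibre is an open piece of an affine space, along which the $r$ quadratic Taylor terms vary freely.

For almost every fibre, (G1) and (A3) hold, and $\psi_{e_i}\cdot\psi_{e_j}\ne0$ across blocks. Stability and (G1) imply (A2). Fix such a fibre; the vector $\bar m$ is constant on it.

By (1), the vector $(\lambda\cdot\alpha-Df(p_a))\psi_\alpha$ is the coefficient of $u^\alpha$ in the nonlinear part of $f$ evaluated at $\Psi_a(u)$. Induction shows that $\psi_\alpha$ is a polynomial on the fibre, of degree at most $|\alpha|-1$. Indeed, a Taylor term of order $j$ contributes degree at most $|\alpha|+1-j$. The part of degree $|\alpha|-1$ is thus the coefficient obtained from a purely quadratic nonlinearity.

It therefore suffices to make each expression in (G2) nonzero for some complex quadratic nonlinearities. In eigenvector coordinates, the system

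$$\dot\xi_j=\lambda_j\xi_j+\xi_j\sum_i\lambda_i\kappa_i\xi_i$$

is linearized by $\xi=u/(1-\kappa\cdot u)$. Its coefficients are

$$\psi_\alpha=\sum_{j:\alpha_j>0}\binom{|\alpha|-1}{\alpha-e_j}\kappa^{\alpha-e_j}\psi_{e_j}.$$

Use separate variables $\kappa$ for each block. Every expression in (G2) is then a sum of distinct monomials with nonzero coefficients. So (G2) holds almost everywhere on the fibre, and Fubini's theorem gives it for almost every $g$.

**The law.** Fix such a field and a finite set of multi-indices in $\mathcal A$ that is closed under conjugation. Their moment vector lies in the real vector space defined by the conjugation relations, and it is an affine function of $\theta$.

Finitely many of the $\theta_l$ already map onto this space. Otherwise, a nonzero combination $\sum c_\alpha z^\alpha$ would be orthogonal to every $\varphi_l$, and hence almost surely constant on each basin. This is impossible, because $\mu_0$ has a density and the block coordinates of $z$ are local coordinates on their basin.

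The moment vector therefore has a density on this real space. A nonzero complex polynomial is nonzero almost everywhere there. There are countably many polynomials over $\mathbb Q$, so (G3) holds almost surely. ∎

### Proof of Theorem 3(b)

We construct two systems whose joint moments agree unless they contain at least $2k$ factors from three *hidden* coordinates. Observing each such factor costs two edges.

**Matching moments.** Let $\chi$ be a monic polynomial of degree $k$ with distinct roots $b_1,\dots,b_k\in(-1,1)$. On the square $[-1,1]^2$, put

$$Y_c(u,w)=u^k+c\,\chi(w),\qquad c\in\{0,1\}.$$

Let $\nu$ be a probability measure whose support is the union of the segments $w=b_i$. We claim that there are probability measures $\nu^0,\nu^1$, each with full support on the square, such that

$$\int R(u,w,Y_c)\,d\nu^c=\int R(u,w,u^k)\,d\nu\qquad\text{whenever }\deg R\le2k-1. \tag{14}$$

Let $\mathcal W_c$ be the space of these functions $R(u,w,Y_c)$. Suppose that $\phi\in\mathcal W_c$ is non-negative and $\int\phi\,d\nu=0$. Then $\phi$ and $\partial_w\phi$ vanish on every segment.

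Repeatedly replacing $u^k$ by $Y-c\chi(w)$ does not raise the total degree. We may therefore represent $\phi$ by a polynomial $R(u,w,Y)$ of degree less than $k$ in $u$. The substitution $Y=u^k$ is injective on polynomials in $(u,Y)$ of this kind, so $R(\cdot,b_i,\cdot)\equiv0$.

It follows that $\partial_w\phi=\partial_wR(u,b_i,u^k)$ on the $i$th segment, and so $\partial_wR(\cdot,b_i,\cdot)\equiv0$ as well. Thus $\chi^2$ divides $R$. Since $\deg R<2k$, we get $R=0$.

So $\nu$ is strictly positive on the nonzero non-negative elements of $\mathcal W_c$. This space is finite-dimensional, so $\nu-\epsilon_0\,\mathrm{Leb}$ is still a positive functional on it for small $\epsilon_0>0$. The space contains the constants, so the Riesz extension and representation theorems represent this functional by a positive measure. Adding $\epsilon_0\,\mathrm{Leb}$ gives $\nu^c$. Since $Y_c=u^k$ on the segments, (14) follows.

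**The two systems.** Let $\zeta_1,\zeta_2,\xi_1,\xi_2$ be independent and uniform on $[-1,1]$. The variables

$$\phi_1=\zeta_1,\quad\phi_2=\zeta_2,\quad\phi_3=\zeta_1^2-\tfrac13,\quad\phi_4=\zeta_2^2-\tfrac13,\quad\phi_5=\zeta_1\zeta_2$$

are centred and orthogonal. Since $k\ge2$, we can choose three measures $\nu_0,\nu_1,\nu_2$ as above, with affinely independent means. In system $c$, given $(\zeta,\xi)$, draw $(u,w)$ from

$$\tfrac13\Big[\big(1-\tfrac{\phi_3+\phi_4}2\big)\nu_0^c+\big(1+\tfrac{\phi_3}2\big)\nu_1^c+\big(1+\tfrac{\phi_4}2\big)\nu_2^c\Big].$$

For a small fixed $\epsilon>0$, set

$$x(t)=\tfrac12e_1+\epsilon\Big(\xi_1+\sum_{j=1}^5t^j\phi_j,\ \ \zeta_1,\ \ \zeta_2,\ \ u-\mathbb Eu,\ \ w-\mathbb Ew,\ \ \xi_2+\phi_5+t(Y_c-\mathbb EY_c)\Big).$$

All paths of both systems lie in $\mathbb B$ and have positive dot products. The velocity is a polynomial of degree $k$ in the position. The support has nonempty interior at every time, so (B3) holds.

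Call coordinates 4, 5 and 6 *hidden*. They have mean zero. By (14), applied conditionally on $(\zeta,\xi)$, any product of coordinates at any times has the same mean in both systems if it has fewer than $2k$ hidden factors.

We have $m(t)=e_1/2$. The variables $h_s$ at six distinct times therefore span the same space as $\frac12+\epsilon\xi_1,\phi_1,\dots,\phi_5$. Pairing the first of these with $x(t)$ gives a nonzero multiple of $e_1$. Modulo $e_1$, the pairings with $\phi_1,\phi_2,\phi_5$ are nonzero multiples of $e_2,e_3,e_6$. By affine independence, the pairings with $\phi_3,\phi_4$ span the remaining two directions. This proves (B2).

To obtain (B1), define $\Omega$ by (12) with $x$ in place of $\tilde x$. Solve $\dot R=\Omega R$ with $R(0)=I$, and replace $x$ by $R^\top x$. The new velocity is $R^\top(\dot x-\Omega x)$, which satisfies (B1). This change preserves the degree, (B2), (B3) and the data law.

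At $t=0$, the homogeneous part of degree $k$ of the velocity field is $\epsilon^{1-k}(x_4^k+cx_5^k)e_6$, where subscripts denote coordinates. Its $L^2$ norm on the unit sphere differs between $c=0$ and $c=1$. So the two fields are not orthogonally equivalent.

**Comparing the data laws.** We work with the paths before the gauge change. The hypothesis is $n\Delta^{4k}\to0$. Switch the nodes from one path law to the other, one at a time.

When node $i$ is switched, let $G^-$ be the data not involving $i$. For a set $I$ of slots $(j,\ell)$ at node $i$, put

$$D_I=(\mathbb E_i^0-\mathbb E_i^1)\prod_{(j,\ell)\in I}x_i(t_\ell)\cdot x_j(t_\ell),$$

where $\mathbb E_i^c$ integrates over $x_i$ alone. Expand the probabilities of the edge sets at $i$ by inclusion–exclusion. This bounds the $\ell^1$ change in the data law by

$$\sum_I(2\rho)^{|I|}\sup_{|g|\le1}\mathbb E[D_I\,g(G^-)]. \tag{15}$$

We have $|D_I|\le1$, and $D_I=0$ when $|I|<2k$. There are at most $(nT)^s/s!$ sets of size $s$, so the sets with $|I|\ge4k$ contribute $O(\Delta^{4k})$. The sets with $2k\le|I|<4k$ that repeat a neighbour contribute $O(\Delta^{2k}/n)$.

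For each remaining set, let $\mathcal J$ be its set of distinct neighbours. Then $D_I$ is a bounded linear combination of $O(1)$ products. Each product contains one coordinate of each node in $\mathcal J$, and at least $2k$ of these coordinates are hidden.

Deleting the edges inside $\mathcal J$ changes $G^-$ with probability $O(\Delta/n)$. After this deletion, condition on the paths of the nodes outside $\mathcal J\cup\{i\}$ and on the edges among them. Let $E_j$ be the set of edges from $j\in\mathcal J$ to these outside nodes. The pairs $(x_j,E_j)$ are conditionally independent, so the posterior mean of each product factorizes.

A hidden coordinate $X$ of node $j$ still has mean zero under this conditioning. For $|g|\le1$ it therefore satisfies

$$|\mathbb E[Xg(E_j)]|=\big|\mathbb E[X(g(E_j)-g(\varnothing))]\big|\le2\,\mathbb P(E_j\ne\varnothing)\le2\Delta.$$

So the posterior mean of each hidden factor has $L^1$ norm at most $2\Delta$. The other factors are bounded by one. Hence the supremum in (15) is $O(\Delta^{2k}+\Delta/n)$ for these sets, and their total weight in (15) is $O(\Delta^{2k})$.

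Altogether, (15) is $O(\Delta^{4k}+\Delta^{2k}/n)$. Summing over the $n$ switches gives $O(n\Delta^{4k}+\Delta^{2k})\to0$. ∎

### Proof of Proposition 2

Under Laplacian dynamics, each velocity is a non-negative combination of the directions towards other nodes. So the convex set $B_+^d$ is invariant. Condition (B1) holds because $\mathbb E[\dot xx^\top]=\Sigma^2-\mathbb E[(m\cdot x)xx^\top]$. Condition (B3) holds because the flow preserves absolute continuity.

The mean $m$ is constant, and $\dot h=m\cdot\Sigma x-h^2$. Differentiating a moment in time raises its order by at most one. By induction,

$$\partial_s^jh_s\big|_{s=0}=(-1)^jj!\,h_0^{j+1}+R_j(x(0)),$$

where $R_j$ has degree at most $j$, and its coefficients are polynomials in the moments of order at most $j+1$.

Thus $\mathbb E[x(0)\,\partial_s^jh_s|_{s=0}]$ equals $(-1)^jj!\,\mathbb E_\mu[x(m\cdot x)^{j+1}]$ plus a polynomial in the moments of order at most $j+1$. Regard the moments as free variables. When $m\ne0$, the first term can be given any value by choosing the moments of order $j+2$. The determinant of these vectors for $j=0,\dots,d-1$ is therefore a nonzero polynomial in the moments of order at most $d+1$.

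Off its zero set, the curve $s\mapsto\mathbb E[h_sx(0)]$ spans $\mathbb R^d$. This curve is analytic, because the mean-field equation is a polynomial differential equation in $L^\infty(\mu)$. Hence $\det V(0)\ne0$ for almost every choice of $d$ probe times. By continuity, (B2) holds on an initial interval. ∎
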